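# Identifying Long- and Short-Term States at Any Sampling Interval under Unknown Non-Smooth Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for latent time series usually require observations to arrive as fast as the causal mechanisms act. Short-term states are unlikely to meet this requirement, since they can interact and be intervened on many times between two observations. We show that unknown interventions can themselves remove the requirement. We consider a latent diffusion with additive noise and smooth dissipative drift, observed through an unknown diffeomorphism at an arbitrary fixed interval. Its short-term blocks are reset at hidden Poisson times. The reset laws are sub-Gaussian, and smooth on a dense open set but not everywhere; constants and uniform noise are examples. In this class, the observed transition kernel identifies the long-term state, however it is coupled to the other states. Among models whose long- and short-term parts evolve independently, the kernel also identifies each short-term block and the causal graph among the blocks. If moreover the blocks are scalar, have independent noises and are reset to constants, it identifies the whole continuous-time short-term system, including the intervention rates, up to permutation, scale and shift. No labels, sparsity, faithfulness, sufficient variability or genericity are needed.

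## 1 Introduction

An online forecaster must decide which information to keep and which to discard. Cai et al. (2025) gave this problem a causal formulation. Observations are nonlinear mixtures of long-term and short-term latent states, and interventions at unknown times cut the short-term states off from their past. They ask whether these interruptions allow the two kinds of state to be separated.

Their theorem, like much of temporal causal representation learning (Yao, Chen, and Zhang 2022), assumes that the latent coordinates are independent given the past. Subsampling destroys this property, so they recommend sampling at high frequency. Models with instantaneous effects (Lippe et al. 2023; Li et al. 2024) relax the assumption, but describe the dependence at the sampled time scale. Methods that recover the finer mechanisms from subsampled data work with observed variables (Gong et al. 2015; Liu et al. 2023). Appendix A discusses this literature further.

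Often the sampling rate cannot be chosen. Suppose that exchange rates are recorded monthly, while duties, prices and inventories react to each other within days. One observed transition then averages over many rounds of feedback and an unknown number of policy changes. Direct and indirect effects are mixed together. Even without latent variables, different linear systems with different graphs can produce exactly the same sampled process. This is the aliasing problem (Phillips 1973).

Our starting point is that an intervention may have occurred an instant before any given observation. The noise has then had no time to smooth out its effect. If the reset law is not smooth, every forecast density therefore has a singularity. Its leading coefficient is the forecast density of the variables that were *not* reset. A weaker term records how fast that density is changing, so a time derivative can be read from slowly sampled data. We use these two terms to prove three results, each valid at every sampling interval.

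1. The long-term state is identifiable under arbitrary coupling. When the long- and short-term parts evolve independently, so is each short-term block (Theorem 1).
2. One can identify which short-term blocks act directly on the long-term state. When none does, the causal graph among the short-term blocks is identifiable, cycles included (Theorem 2).
3. When the two parts evolve independently and the short-term variables have independent noises and are separately reset to constants, their dynamics have no aliases (Theorem 3).

To our knowledge, these are the first results that recover nonlinearly mixed latent variables and their nonlinear continuous-time dynamics from one unlabeled, arbitrarily slow stream.

## 2 Data Generation Process for Subsampled Time Series

We use a continuous-time counterpart of the model of Cai et al., so that the sampling interval is a free parameter. Observations are

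$$x_t=g(z_t),\qquad t=0,\Delta,2\Delta,\dots \tag{1}$$

The latent state $z=(z^0,z^1,\dots,z^k)\in\mathbb R^n$ consists of a **long-term state** $z^0\in\mathbb R^{n_0}$, with $n_0\ge0$, and **short-term blocks** $z^i\in\mathbb R^{n_i}$, with $n_i\ge1$. We write $z^d=(z^1,\dots,z^k)$, and $z^{-i}$ for all blocks other than $z^i$. Between interventions,

$$dz_t=b(z_t)\,dt+\sqrt{2a}\,dB_t, \tag{2}$$

where $B$ is a Brownian motion. Each short-term block has an independent Poisson clock of rate $r_i>0$. When it rings,

$$z^i\leftarrow\varepsilon,\qquad \varepsilon\sim\nu_i\ \text{ independently of everything else}, \tag{3}$$

and the other blocks keep their values. Neither the times nor the targets of the interventions are observed.

The causal graph has an edge $i\to j$, for $i\ne j$, if $\partial b^j/\partial z^i\not\equiv0$. A model is **decoupled** if there are no edges between $z^0$ and $z^d$ and their noises are independent. A decoupled model with $k=1$ has the structure considered by Cai et al. Every model with $n_0=0$ is decoupled.

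Two models are **equivalent** if their mixing maps have the same image and they give the same transition kernel from $x_0$ to $x_\Delta$. Under the assumptions below, one infinite stationary stream determines this kernel (Lemmas 1 and 2). If $\Delta$ is unknown, the results hold up to the unit of time. Hats denote the second model, and $h=\hat g^{-1}\circ g$.

## 3 Disentanglement of Long-Term and Short-Term States

**Theorem 1 (Block-wise Identification at Any Sampling Interval).** *Fix any $\Delta>0$. Consider two equivalent models of the form (1)–(3), each satisfying the following assumptions.*

- *A1 (**Smooth Dissipative Dynamics**): The matrix $a$ is constant and positive definite. The drift $b$ is smooth, its derivatives of each order $\ge1$ are bounded, and $z\cdot b(z)\le C-c|z|^2$ for some $c,C>0$.*
- *A2 (**Invertible Mixing**): The map $g$ is a $C^\infty$ diffeomorphism from $\mathbb R^n$ onto the observation manifold.*
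- *A3 (**Non-smooth Resets**): Each $\nu_i$ has a $C^\infty$ density on a dense open set, but not on all of $\mathbb R^{n_i}$. Also $\int e^{\epsilon|v|^2}\nu_i(dv)<\infty$ for some $\epsilon>0$.*

*Then $\hat k=k$ and, after relabeling the short-term blocks,*

$$\hat z^0=h_0(z^0),\qquad \hat z^i=h_i(z^0,z^i)\quad(1\le i\le k),$$

*where $h_0$ and all $h_i(z^0,\cdot)$ are diffeomorphisms. If both models are decoupled, then $\hat z^i=h_i(z^i)$.*

**Proof Sketch:** Complete proofs are in Appendix B. Suppose that $v=z^i$ is scalar and is reset to $0$, and put $y=z^{-i}$. Given the previous state $z$, the forecast density satisfies

$$p(v,y\mid z)=-\frac{r_i}{2a_{ii}}\,|v|\,m(y\mid z)+\text{smoother terms},\qquad m(y\mid z)=\int p(v,y\mid z)\,dv .$$

The ratio of the kinks of two forecasts does not depend on coordinates. Equivalent models therefore give the same forecasts of certain functions of $y$ and of $\hat y$. We prove that a function is determined by its forecasts, so these functions coincide. This identifies $z^{-i}$. The long-term state is what all the $z^{-i}$ have in common.

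**Discussion of the Identification Results:** The theorem holds for every model in the class. The graph may contain cycles, the noises may be correlated, and $r_i\Delta$ may be arbitrarily large. The number and sizes of the blocks need not be known. The result concerns identifiability only, and we expect estimation to become harder as $\Delta$ grows.

**Smooth Dissipative Dynamics.** A1 covers drifts of the form $Az$ plus any tanh network, with $A+A^\top$ negative definite. It does not require reversibility or distinct time scales.

**Invertible Mixing.** A2 is the usual assumption of nonlinear ICA. Smoothness of $g$ ensures that singularities in the data come from the latent process. No growth condition is imposed on $g$.

**Non-smooth Resets.** A3 covers resets to a constant, to finitely many policy levels, to uniform or truncated Gaussian noise on a box, and to spike-and-slab noise with a Gaussian slab. It excludes Gaussian resets, for which we do not know whether the theorem holds. Cai et al. assume smooth densities in discrete time, so their hypotheses and ours are not nested.

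## 4 Identification of the Short-Term Dynamics

### Causal Graph

**Theorem 2 (Identification of Direct Effects).** *In the setting of Theorem 1, for every $i\ge1$ the edge $i\to0$ is present in both models or in neither. If it is absent, the same is true of every edge $i\to j$. In particular, if no short-term block acts on the long-term state, the two models have the same graph on the short-term blocks.*

**Proof Sketch:** We expand the singularity by two more orders. The only new quantity is the divergence of the probability flux of $y$. Comparing the two models shows that $\partial b^{-i}/\partial z^i$ is determined up to the change of coordinates and a nonzero scalar factor.

### Continuous-Time Mechanisms

**Theorem 3 (Absence of Aliasing).** *In the setting of Theorem 1, suppose that in each model:*

- *the long- and short-term parts are decoupled;*
- *the short-term blocks are scalar and have independent noises;*
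- *every $\nu_i$ is a point mass.*

*Then each $h_i$, $i\ge1$, is affine, and $\hat r_i=r_i$. These affine maps carry the drift, noise levels and reset values of one short-term system to those of the other.*

The data thus determine the short-term forecasts at all horizons, including horizons shorter than $\Delta$. They also determine how the short-term system would behave under other intervention rates, or with no interventions.

**Proof Sketch:** The singularity of variable $i$ determines its local dynamics only up to a clock speed $w_i$. To remove this freedom, we use that both generators commute with the observed transition operator. We show that their commutator vanishes to infinite order at the point where all variables take their reset values. Analyticity in time carries this information from time $\Delta$ to arbitrarily small times. Gaussian estimates there force the $h_i$ to be affine, and $w_i=1$ follows.

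## 5 Examples

Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and consider

$$dz=(-I+\omega J)z\,dt+\sqrt2\,dB,\qquad \omega\in\{0,\,2\pi/\Delta\}.$$

One choice of $\omega$ gives an empty graph and the other a feedback loop.

**No resets.** Both systems have the kernel $\mathcal N(e^{-\Delta}z,(1-e^{-2\Delta})I)$. Using them as the long-term part of a decoupled model shows that Theorem 3 cannot extend to the long-term dynamics.

**Joint resets.** Reset both coordinates together to $0$ at rate $r$. Both systems now have the kernel

$$e^{-r\Delta}\mathcal N\big(e^{-\Delta}z,(1-e^{-2\Delta})I\big)+\int_0^\Delta re^{-rt}\,\mathcal N\big(0,(1-e^{-2t})I\big)\,dt .$$

So Theorem 3 fails for vector blocks, and Theorem 2 cannot resolve edges inside a block.

**Separate resets.** Reset each coordinate to $0$ with its own clock. By Theorem 3 the two kernels differ, however small the rates are.

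## 6 Summary

Under A1–A3, hidden resets identify the long-term state at every sampling interval. In decoupled models they also identify the short-term blocks and their graph. With independent noises and separate resets to constants, they identify the entire short-term system. In that case slow sampling can conceal the long-term dynamics but not the short-term dynamics. Smooth reset laws, state-dependent noise and finite-sample rates remain open.

## A. Related Works

### Causal Representation Learning

Using unknown resets to separate long- and short-term states is the idea of Cai et al. (2025). Yao, Chen, and Zhang (2022) rely on conditional independence and sufficient variability. Instantaneous effects are handled by Lippe et al. (2023) with known intervention targets, and by Li et al. (2024) with sparsity. Von Kügelgen et al. (2023) allow unknown targets, with data grouped by environment.

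The closest continuous-time result is that of Wang et al. (2026). They identify the coordinates and graph of a latent additive-noise SDE from two environments with different noise covariances. We use one unlabeled stream and its kernel at a single lag.

Barin-Pacela et al. (2024) observed that density discontinuities survive smooth mixing, and used their *locations* to identify quantized factors. We use the same invariance. Exact variables and dynamics come from the *coefficients* of the singularities, viewed as functions of the previous observation.

### Subsampling and Aliasing

Aliasing in linear systems was analyzed by Phillips (1973) and Hansen and Sargent (1983). Reversibility removes it (Hansen and Scheinkman 1995; Nickl 2024), but excludes general directed interactions. Hansen and Scheinkman also exploit the commutation of the generator with the transition operator, as we do in Theorem 3.

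For observed variables in discrete time, Gong et al. (2015) treat linear non-Gaussian systems. Liu et al. (2023) recover a nonparametric summary graph under faithfulness and completeness assumptions. Completeness, familiar from instrumental variables (Newey and Powell 2003), is proved here in Lemmas 1 and 2.

Sampling at observed Poisson times prevents aliasing (Shapiro and Silverman 1960). In our setting the sampling is regular and the Poisson times are hidden. The cusp of a diffusion's density at its reset point is well known (Evans and Majumdar 2011).

## B. Proof

### B.1 Notation

Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\rho=\sum_ir_i$. The latent process has semigroup $P_t$ and generator

$$L=L_0+\sum_{i\ge1}r_i(R_i-I),\qquad L_0f=\operatorname{tr}(a\nabla^2f)+b\cdot\nabla f,\qquad R_if(z)=\int f(v,z^{-i})\,\nu_i(dv). \tag{B.1}$$

Let $T_t$ be the semigroup of $L_0$. It has a positive continuous density, and $P_t\ge e^{-\rho t}T_t$.

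Let $\mathcal A_N$ be the Fréchet space of smooth functions whose derivatives of all orders are $O(\langle z\rangle^N)$, and let $\mathcal A=\bigcup_N\mathcal A_N$. Let $\mathcal V$ be the linear span of the forecasts $P_\Delta(z,\cdot)$. We identify the two latent spaces through $h$, so equivalent models share $P_\Delta$ and $\mathcal V$.

The symbol $H^\sigma$, $\sigma\in\mathbb Z$, always denotes the *local* $L^2$ Sobolev space. A distribution has **regularity $\sigma$** at a point if it lies in $H^\sigma$ on some neighborhood and in $H^{\sigma+1}$ on none. Diffeomorphisms and nonvanishing smooth factors preserve regularity. We use elliptic regularity in the following form: for a second-order elliptic operator $E$ with smooth coefficients, $Eu\in H^\sigma$ if and only if $u\in H^{\sigma+2}$.

### B.2 Forecasts Determine Functions

Let $W=e^{\epsilon|z|^2}$ and $V=-L_0W/W$. By A1 and A3 we can fix $\epsilon>0$ so small that

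$$c'|z|^2-C\le V\le C\langle z\rangle^2,\qquad |\nabla V|\le C\langle z\rangle,\qquad R_iW\le CW,$$

with $c'>0$. Let $\mathcal X$ be the space of continuous $f$ with $f/W\to0$ at infinity, normed by $\sup|f|/W$. The next lemma is of a known type (Cannarsa and Vespri 1987), and we include a proof.

**Lemma 1.** *The semigroup $P_t$ is analytic on $\mathcal X$. Its generator acts by (B.1) in the sense of distributions, and its domain contains $\mathcal A$. Each $P_t$ is injective. There is a unique $P_\Delta$-invariant probability $\pi$. It is invariant for all $P_t$, has full support, and satisfies $\pi(W)<\infty$.*

*Proof.* Since $T_tW\le e^{Ct}W$, Itô's formula shows that $T_t$ is strongly continuous on $\mathcal X$, with $\mathcal A$ in the domain of its generator. The dense subspace $C_b^\infty$ is $T_t$-invariant by A1, hence a core. So the generator acts as $L_0$ in distributions.

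We claim that $|\lambda|\|f\|\le C\|(\lambda-L_0)f\|$ on the domain, for $\operatorname{Re}\lambda\ge0$ and $|\lambda|$ large. Otherwise there are $|\lambda_p|\to\infty$, functions $F_p=f_p/W$, and points $z_p$ with $|F_p(z_p)|=\|F_p\|_\infty=1$ and

$$\big\|\big(\lambda_p+V-\operatorname{tr}(a\nabla^2)-(b+4\epsilon az)\cdot\nabla\big)F_p\big\|_\infty=o(|\lambda_p|).$$

Put $M_p=|\lambda_p|+|z_p|^2$ and $G_p(\zeta)=F_p(z_p+M_p^{-1/2}\zeta)$, and divide the equation by $M_p$. Along a subsequence the coefficients converge locally uniformly to constants. By interior elliptic estimates, a further subsequence of $G_p$ converges locally uniformly to a bounded $G$ with $|G(0)|=1$ and

$$\big(\lambda_\infty+V_\infty-\operatorname{tr}(a\nabla^2)-b_\infty\cdot\nabla\big)G=0,\qquad \operatorname{Re}\lambda_\infty\ge0,\quad V_\infty\ge0 .$$

The real part of the Fourier symbol can vanish only at frequency zero, and only if $V_\infty=0$. In that case $|z_p|^2/M_p\to0$, so $|\lambda_\infty|=1$. The symbol thus has no real zero, which forces $G=0$. This contradiction proves the claim.

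A semigroup generator with resolvent bound $C/|\lambda|$ on a right half-plane generates an analytic semigroup, and so does any bounded perturbation of it (Pazy 1983, §§2.5, 3.2). The $R_i$ are bounded on $\mathcal X$, and the perturbation series is the expansion of $P_t$ in the number of resets. Hence $P_t$ is analytic. If $P_sf=0$, then $P_tf=0$ for $t\ge s$, hence for all $t>0$, and so $f=0$.

Finally, $LW\le C-W$ gives an invariant probability with $\pi(W)<\infty$ by the Krylov–Bogolyubov argument. Uniqueness and full support follow from $P_\Delta\ge e^{-\rho\Delta}T_\Delta$. ∎

**Lemma 2.** *The map $z\mapsto P_\Delta(z,\cdot)$ is uniformly continuous in total variation. For two equivalent models, if $f\in\mathcal A+\hat{\mathcal A}$ and $u(f)=0$ for all $u\in\mathcal V$, then $f=0$.*

*Proof.* For $t\le\min(1,\Delta)$ we have $\|\nabla T_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$ (Elworthy and Li 1994). Hence the forecasts from $z$ and $z'$ are within $\rho t+Ct^{-1/2}|z-z'|$ in total variation. This proves uniform continuity.

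In the second model, $\mathbb E\langle\hat z_\Delta\rangle\le C\langle\hat z_0\rangle$. With a probability $\kappa>0$ independent of the starting point, there is no reset and $|B|\le1$ on $[0,\Delta]$. On that event, Grönwall's inequality gives $\langle\hat z_0\rangle\le C\langle\hat z_\Delta\rangle$. By Markov's inequality there is thus an $M$ such that $\langle h(z)\rangle>M\langle h(z')\rangle$ forces the two forecasts to be at least $\kappa/2$ apart.

Consequently $\langle h(z)\rangle\le M\langle h(z')\rangle$ whenever $|z-z'|$ is below a fixed positive constant. Iterating along a segment gives $\langle h(z)\rangle\le Ce^{C|z|}$. So $\hat{\mathcal A}\subset\mathcal X$, and Lemma 1 applies. ∎

### B.3 Singularities of Forecasts

Let $\mathcal U\supset\mathcal V$ be the set of signed measures $u=\mu P_t$ with $\mu\in\mathcal X^*$ and $t>0$. By analyticity, $\dot u=(\mu LP_{t/2})P_{t/2}$ also lies in $\mathcal U$, and $\dot u(f)=u(Lf)$ for $f\in\mathcal A$.

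For a set $T$ of blocks and $\varphi\in\mathcal A$, let $[\varphi u]_T$ be the marginal of $\varphi u$ on these blocks. Put $D_T=\operatorname{tr}(a_{TT}\nabla_T^2)$. Expanding $\dot u(\varphi\psi)=u(L(\varphi\psi))$ for test functions $\psi(z^T)$ gives

$$D_T[\varphi u]_T=\operatorname{div}[\varphi_1u]_T-[\varphi_0u]_T+[\varphi\dot u]_T-\sum_{j\in T\setminus0}r_j\,\nu_j(dv)\,[\varphi|_{z^j=v}\,u]_{T\setminus j}, \tag{B.2}$$

where

$$\varphi_1=(2a\nabla\varphi+b\varphi)^T,\qquad \varphi_0=L_0\varphi-\rho\varphi+\sum_{j\ge1,\ j\notin T}r_jR_j\varphi .$$

The superscript $T$ selects the components in $T$. Both $\varphi_0$ and the entries of $\varphi_1$ lie in $\mathcal A$. For $\varphi=1$ and $\rho_T=\sum_{j\in T\setminus0}r_j$, the identity reads

$$D_T[u]_T-\operatorname{div}[b^Tu]_T-\rho_T[u]_T=[\dot u]_T-\sum_{j\in T\setminus0}r_j\,\nu_j\otimes[u]_{T\setminus j}. \tag{B.3}$$

**Lemma 3.** *Fix $i\ge1$ and an open product set $\Omega=\prod_{j\in T}\Omega_j$. Suppose that $\nu_j$ is smooth on $\Omega_j$ for all $j\in T\setminus\{0,i\}$. If $i\notin T$, all $[\varphi u]_T$ with $\varphi\in\mathcal A$, $u\in\mathcal U$ are smooth on $\Omega$. If $i\in T$ and $\nu_i\in H^\sigma(\Omega_i)$, they all lie in $H^{\sigma+2}(\Omega)$.*

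*Proof.* We induct on $|T|$, letting $\sigma$ be arbitrary when $i\notin T$. The case $T=\emptyset$ is trivial.

By the closed graph theorem, $\varphi\mapsto[\varphi u]_{T\setminus j}$ is continuous from $\mathcal A_N$ into the space given by the induction hypothesis. Also $v\mapsto\varphi|_{z^j=v}$ is a smooth map into $\mathcal A_N$. So the term $j=i$ of the sum in (B.2) is $\nu_i$ times a smooth function. Every other term is a smooth function of $z^j$ with values in $H^{\sigma+2}$. The sum therefore lies in $H^\sigma$.

All the marginals are finite measures, so they lie in $H^{-n}$. If they all lie in $H^\tau$, then (B.2) puts them all in $H^{\min(\tau+1,\sigma+2)}$. Iterating proves the lemma. ∎

Let $\Sigma_i$ be the singular support of $\nu_i$. By A3 it is nonempty and nowhere dense. Points of finite regularity are dense in $\Sigma_i$, because $\nu_i$ is smooth on any open set without such points. Write $z=(v,y)$ with $v=z^i$, and define

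$$Y_i=\{y:\ y^j\notin\Sigma_j\text{ for all }j\ne0,i\},\qquad m_u=[u]_{-i},\qquad \ell_u=\operatorname{div}_y[b^{-i}u]_{-i}.$$

The set $Y_i$ is open and dense, and $m_u,\ell_u$ are smooth on it by Lemma 3. If $y$ has no coordinates, functions of $y$ are constants.

**Lemma 4.** *Let $\nu_i$ have regularity $\sigma$ at $c$, and let $y_0\in Y_i$. Choose $q(v)$ and $q_*(v)$ near $c$ with $D_iq=-r_i\nu_i$ and $D_iq_*=-q$. On a fixed neighborhood of $(c,y_0)$, every $u\in\mathcal U$ satisfies*

$$u\equiv m_u\,q\pmod{H^{\sigma+3}}, \tag{B.4}$$

$$u\equiv\ell_u\,q_*+\sum_\alpha(\partial^\alpha m_u)\,q_\alpha\pmod{H^{\sigma+5}}. \tag{B.5}$$

*The sum is finite, and the distributions $q_\alpha$ do not depend on $u$. At every point $(c,y)$, the regularities of $q$ and $q_*$ are $\sigma+2$ and $\sigma+4$.*

*Proof.* The last statement is elliptic regularity. Let $T\ni i$. By (B.3) and Lemma 3,

$$D_T[u]_T\equiv-r_i\nu_i\otimes[u]_{T\setminus i}\equiv D_T\big(q\,[u]_{T\setminus i}\big)\pmod{H^{\sigma+1}}.$$

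Hence $[u]_T\equiv q\,[u]_{T\setminus i}$ modulo $H^{\sigma+3}$. This includes (B.4).

Apply this congruence to $\dot u$ and to each $[u]_{-j}$, and then use (B.3) with $T=-i$. Modulo $H^{\sigma+3}$,

$$\dot u-\sum_{j\ne0,i}r_j\nu_j\otimes[u]_{-j}\equiv q\Big(m_{\dot u}-\sum_{j\ne0,i}r_j\nu_j\otimes[u]_{-\{i,j\}}\Big)=q\big((D_{-i}-\rho_{-i})m_u-\ell_u\big).$$

Put $Eu=\operatorname{tr}(a\nabla^2u)-\operatorname{div}(bu)-\rho u$. Then $E(\ell_uq_*)\equiv-\ell_uq$ modulo $H^{\sigma+3}$. So (B.3), with $T$ containing all blocks, gives

$$E(u-\ell_uq_*)\equiv-r_i\nu_i\,m_u+q\,(D_{-i}-\rho_{-i})m_u\pmod{H^{\sigma+3}}.$$

The right side is a finite sum of terms $(\partial^\alpha m_u)p$, where $p\in H^\tau$, $\tau\ge\sigma$, and $p$ does not depend on $u$. For each term, solve $\operatorname{tr}(a\nabla^2p')=p$ locally, so that $p'\in H^{\tau+2}$. Then $E((\partial^\alpha m_u)p')-(\partial^\alpha m_u)p$ is a sum of terms of the same form with $\tau+1$ in place of $\tau$. After three rounds of such subtractions the remainder lies in $H^{\sigma+3}$. Elliptic regularity gives (B.5). ∎

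**Lemma 5.** *For each $p$, the functionals $u\mapsto\partial^\alpha m_u(y)$, $|\alpha|\le p$, are linearly independent on $\mathcal V$ for all $y$ in a dense open set.*

*Proof.* Independence is an open condition. If it fails throughout an open set, pass to a smaller one on which the rank is constant. Cramer's rule gives a nontrivial relation $\sum e_\alpha(y)\partial^\alpha m_u(y)=0$ with smooth coefficients, valid for all $u\in\mathcal V$. Integrate it against a test function $\psi(y)$. Injectivity of $P_\Delta$ gives $\sum(-\partial)^\alpha(e_\alpha\psi)=0$ for every $\psi$. So all $e_\alpha$ vanish, a contradiction. ∎

### B.4 Proof of Theorem 1

**Matching the singular sets.** Fix a forecast $u_0=P_\Delta(z,\cdot)$. Then $m_{u_0}>0$ on $Y_i$. By Lemmas 3 and 4, the singular support of $u_0$ is

$$S=\bigcup_{i\ge1}\{z^i\in\Sigma_i\}.$$

The same holds in the second model, so $h(S)=\hat S$. Call a point of $S$ *simple* if it belongs to exactly one set in the union. Simple points are relatively open and dense in $S$, and likewise in $\hat S$.

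Fix $i$ and a nonempty open set $O\subset Y_i$. The set $\Sigma_i\times O$ is relatively open in $S$. So it contains a point $(c,y_0)$ such that $\nu_i$ has finite regularity $\sigma$ at $c$ and $h(c,y_0)$ is simple, say with index $j$. There $u_0$ has regularity $\sigma+2$. By Lemmas 3 and 4 for the second model, $\hat\nu_j$ has regularity $\sigma$ at the corresponding point.

**Matching the coefficients.** Near $(c,y_0)$, (B.4) in the two models gives, for all $u\in\mathcal V$,

$$\frac{m_u}{m_{u_0}}\,u_0\equiv u\equiv\frac{\hat m_u}{\hat m_{u_0}}\,u_0\pmod{H^{\sigma+3}}.$$

The two smooth ratios must agree at every point where $u_0$ has regularity $\sigma+2$. In particular, with $\phi(y)=\hat z^{-j}(c,y)$,

$$m_u(y)=\kappa(y)\,\hat m_u(\phi(y))\qquad\text{near }y_0, \tag{B.6}$$

where $\kappa>0$ is smooth and independent of $u$.

If $D\phi(y)\xi=0$, then $\partial_\xi m_u(y)=(\partial_\xi\log\kappa)\,m_u(y)$ for all $u$. By Lemma 5, $\phi$ is therefore an immersion on a dense set, and $n-n_i\le n-\hat n_j$. Exchanging the models at the same point gives equality. Thus $\phi$ is a diffeomorphism on some nonempty open $O'\subset O$.

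For $\psi\in C_c^\infty(O')$ put $\tilde\psi=(\kappa\psi/|\det D\phi|)\circ\phi^{-1}$, extended by zero. By (B.6), the functions $\psi(z^{-i})$ and $\tilde\psi(\hat z^{-j})$ have the same forecasts. By Lemma 2 they are equal everywhere. Shrinking the support of $\psi$ to a point shows that

$$\hat z^{-j}=\phi(z^{-i})\qquad\text{whenever }z^{-i}\in O',\text{ for every value of }z^i .$$

**From local to global.** Since $O$ was arbitrary, on a dense subset of $\mathbb R^n$ the derivative $Dh$ maps the coordinate subspace of block $i$ onto that of some short-term block of the second model. There are finitely many such subspaces, and $Dh$ is continuous and invertible. So the block is the same at all points.

By symmetry this correspondence is a bijection. After relabeling, $\partial\hat z^l/\partial z^i=0$ for all $i\ge1$ and $l\ne i$, and the same holds for $h^{-1}$. This proves the first assertion.

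**Decoupled models.** Write $z=(s,d)$ and $\hat z^d=H_s(d)$. Both kernels are products, and their long-term factors agree. Conditioning on the next long-term state $s'$ gives, for bounded continuous $f$,

$$P^d_\Delta(f\circ H_{s'})(d)=\hat P^d_\Delta f(H_s(d)).$$

This holds for almost every $s'$, and so for every $s'$ by continuity. The right side does not depend on $s'$. Lemma 1, applied to the short-term subsystem, shows that $f\circ H_{s'}$ does not either. Hence $H_{s'}$ is independent of $s'$. ∎

### B.5 Proof of Theorem 2

Fix $i\ge1$. By Theorem 1, $\hat z^{-i}=\phi(y)$ for a global diffeomorphism $\phi$. Put $\bar b=(D\phi)^{-1}\,\hat b^{-i}\circ h$. Pull back $\hat m_u$ and $\hat\ell_u$ by $\phi$ as densities. The first becomes $m_u$. The second becomes a function $\bar\ell_u$, and

$$\int\psi\,\ell_u=-u(b^{-i}\cdot\nabla\psi),\qquad \int\psi\,\bar\ell_u=-u(\bar b\cdot\nabla\psi).$$

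Choose $c\in\Sigma_i$ of finite regularity $\sigma$, and any $y_0$ in the dense open set $Y_i\cap\phi^{-1}(\hat Y_i)$. As in B.4, Lemma 4 applies to both models at $(c,y_0)$ with the same $\sigma$. Subtracting the two expansions (B.5) gives

$$\ell_u\,q_*-\bar\ell_u\,\bar q_*+\sum_{|\alpha|\le N}(\partial^\alpha m_u)\,p_\alpha\in H^{\sigma+5}\qquad(u\in\mathcal V). \tag{B.7}$$

Here $\bar q_*=(\hat q_*\circ h)\,|\det Dh|/|\det D\phi|$, and the $p_\alpha$ do not depend on $u$. At each nearby point $(c,y)$ the forecast $u_0$ has regularity $\sigma+2$. Hence both $q_*$ and $\bar q_*$ have regularity $\sigma+4$ there.

Consider the functionals $\ell(y)$, $\bar\ell(y)$ and $\partial^\alpha m(y)$ on $\mathcal V$. Work on a small open set of $y$ where every subfamily has constant rank. Such sets have dense union. Let $\mathcal M$ be the set of combinations of the $\partial^\alpha m$ with smooth coefficients.

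We claim that $\ell\in\mathcal M+C^\infty\bar\ell$. Otherwise $\ell$, together with a basis of the remaining functionals, is linearly independent. Rewrite (B.7) in this family, evaluate it at suitable finitely many $u$, and invert the resulting smooth matrix. This gives $q_*\in H^{\sigma+5}$, a contradiction.

Likewise $\bar\ell\in\mathcal M+C^\infty\ell$. It follows that $\bar\ell-\lambda\ell\in\mathcal M$ for a smooth nonvanishing $\lambda(y)$, where we take $\lambda=1$ if both lie in $\mathcal M$.

Integrate this relation against a test function $\psi(y)$ and apply Lemma 2. We find that $\bar b\cdot\nabla\psi-b^{-i}\cdot\nabla(\lambda\psi)$ is a function of $y$ alone. At a given $y$ we may choose $\psi=0$ and $\nabla\psi$ arbitrary. Therefore, for a dense set of $y$ and all $v$,

$$\partial_v\big(\hat b^{-i}\circ h\big)=\lambda(y)\,D\phi(y)\,\partial_vb^{-i}. \tag{B.8}$$

By Theorem 1, block $0$ of the right side is $\lambda\,Dh_0\,\partial_vb^0$. If $\partial_vb^0\equiv0$, block $j$ is $\lambda\,(\partial h_j/\partial z^j)\,\partial_vb^j$. The left side is $(\partial\hat b^{-i}/\partial\hat z^i)(\partial h_i/\partial z^i)$. All the Jacobians of $h_0,h_i,h_j$ appearing here are invertible, so both assertions follow. ∎

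### B.6 Proof of Theorem 3

By Theorem 1 we may discard the long-term state. We index the scalar coordinates by subscripts and translate all reset values to $0$. Then $\hat z_j=h_j(z_j)$, and $h_j(0)=0$ because $h(S)=\hat S$. In the coordinates of the first model,

$$L=\sum_j\big[a_j\partial_j^2+b_j\partial_j+r_j(R_j-I)\big],\qquad \hat L=\sum_j\big[\tilde a_j(z_j)\partial_j^2+\tilde b_j\partial_j+\hat r_j(R_j-I)\big],$$

where $\tilde a_j=\hat a_j/(h_j')^2$. The drift $\tilde b_j$ differs from $\bar b_j$ by an Itô correction that depends only on $z_j$. Both operators act on all of $C^\infty(\mathbb R^n)$. Put $w_j=\tilde a_j(0)/a_j$. We must show that $\hat L=L$.

**Step 1: The constants.** Use Lemma 4 with $\sigma=-1$ and

$$q=-\frac{r_i|v|}{2a_i},\qquad q_*=\frac{r_i|v|^3}{12a_i^2}.$$

Pulled back as densities, the corresponding terms of the second model are $-\hat r_i|v|/(2\tilde a_i(0))$ modulo $H^2$ and $\hat r_i|v|^3/(12\tilde a_i(0)^2)$ modulo $H^4$. So (B.4) gives $\hat r_i=w_ir_i$, and then $\bar q_*\equiv q_*/w_i$ modulo $H^4$. The matrix inversion argument applied to (B.7) now gives $\bar\ell-w_i\ell\in\mathcal M$ locally on a dense open set. Thus (B.8) holds with $\lambda=w_i$:

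$$\hat r_i=w_ir_i,\qquad \partial_i\tilde b_j=w_i\,\partial_ib_j\quad(j\ne i). \tag{B.9}$$

**Step 2: The commutator.** Let $\Gamma=\hat LL-L\hat L$. Both generators commute with $P_\Delta$. Hence

$$\Gamma P_\Delta f=P_\Delta\Gamma f \tag{B.10}$$

whenever $f$, $Lf$ and $\hat Lf$ lie in $\mathcal A\cap\hat{\mathcal A}$. This intersection contains the span $\mathcal C$ of the test functions of subsets of the coordinates.

If $f\in C_c^\infty(\mathbb R^n)$, then $Lf,\hat Lf\in\mathcal C$. If $f$ is a test function of $z^{-i}$, then $\hat Lf-w_iLf\in\mathcal C$ by (B.9), while $Lf\in\mathcal A$ and $\hat Lf\in\hat{\mathcal A}$. So (B.10) holds in both cases. It also follows that $\Gamma f\in\mathcal A$ for $f\in C_c^\infty(\mathbb R^n)$.

For $f\in\mathcal X$ and $t>0$, all the functions $L^pP_tf$ are continuous. The $R_j$ preserve local Hölder classes, so elliptic estimates show that $P_tf$ is smooth. By the closed graph theorem, $P_t:\mathcal X\to C^\infty$ is continuous. Writing $P_\Delta=P_{\Delta/2}P_{\Delta/2}$, we see that the functional $\omega_z(f)=(\Gamma P_\Delta f)(z)$ belongs to $\mathcal U$.

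**Step 3: Edges between different clock speeds.** We prove the following statement.

$$\text{If }w_i\ne w_j,\text{ then }\partial_ib_j=0\text{ whenever }z_j\text{ lies in the component of }\{\tilde a_j\ne w_ia_j\}\text{ containing }0. \tag{B.11}$$

Write $z=(v,y)$ with $v=z_i$, and let $\mathcal F$ be the smooth functions of $y$. For $T=\{i\}$, (B.2) is an ordinary differential equation. All $[\varphi u]_i$ are continuous by Lemma 3. By (B.2) they are then smooth up to $0$ on each half-line. The jumps $J_p(\varphi,u)$ of their $p$-th derivatives at $0$ satisfy $J_0=0$ and

$$a_iJ_1(\varphi,u)=-r_i\,u(R_i\varphi),\qquad a_iJ_{p+2}(\varphi,u)=J_{p+1}(\varphi_1,u)-J_p(\varphi_0,u)+J_p(\varphi,\dot u), \tag{B.12}$$

with $\varphi_1=2a_i\partial_i\varphi+b_i\varphi$. Thus for $p\le4$ we have $J_p(\varphi,u)=u(F+LG)$, with $F,G\in\mathcal F\cap\mathcal A$ independent of $u$. Here $G=0$ for $p\le2$. For $p=3$ and $p=4$, $G$ is a constant multiple of $R_i\varphi$ and of $R_i\varphi_1$, respectively.

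Take test functions $\psi(y)$ and $\chi(v)$, with $\chi$ vanishing near $0$. The fourth derivatives of $\chi$ cancel in the commutator, so

$$\Gamma(\psi\chi)=\sum_{p=0}^3\theta_p\,\chi^{(p)},$$

with $\theta_p$ independent of $\chi$. By (B.9), each $\theta_p$ lies in $\mathcal A$ after a cutoff in $v$. The coefficients $a_i$ and $\tilde a_i(v)$ commute with the parts of $L$ and $\hat L$ that act on $y$. So $\theta_2$ and $\theta_3$ come only from $[\tilde a_i\partial_i^2+\tilde b_i\partial_i,\ a_i\partial_i^2+b_i\partial_i]$, and each is $\psi$ times a fixed smooth function.

Let $u=P_\Delta(z,\cdot)$. By (B.10), $[\psi\omega_z]_i=\sum_p(-\partial_v)^p[\theta_pu]_i$ for $v\ne0$. Compare the jumps of the first derivatives, using $\omega_z(\psi)=u(\Gamma\psi)$:

$$-\frac{r_i}{a_i}\,u(\Gamma\psi)=\sum_{p=0}^3(-1)^pJ_{p+1}(\theta_p,u).$$

By Lemma 2, $\Gamma\psi-L(\gamma\psi)\in\mathcal F$ for a smooth $\gamma(y)$. Hence $\partial_i\Gamma\psi=\partial_ib^{-i}\cdot\nabla(\gamma\psi)$, which vanishes wherever $\psi$ and $\nabla\psi$ do. Resets preserve cubes centered at $0$, so by cutting off outside a large cube this conclusion extends to all $\psi\in\mathcal F$.

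Now let $\psi=\psi(z_j)$ and $K=\hat L-w_iL$. By (B.9), $K$ preserves $\mathcal F$. We have $K\psi=\alpha\psi''+\beta\psi'+\varrho\,(\psi(0)-\psi)$, where

$$\alpha=\tilde a_j-w_ia_j,\qquad \beta=\tilde b_j-w_ib_j,\qquad \varrho=(w_j-w_i)r_j .$$

Modulo $\mathcal F$,

$$\Gamma\psi=[K,L]\psi\equiv K(b_j\psi')-b^{-i}\cdot\nabla_yK\psi .$$

At a value $z_j\ne0$ where $\psi=\psi'=0$, the right side equals

$$(2\alpha\,\partial_jb_j-\alpha'b_j)\,\psi''(z_j)+\varrho\,(R_jb_j)\,\psi'(0).$$

Its derivative in $z_i$ vanishes, and $\psi''(z_j)$ and $\psi'(0)$ are arbitrary. So $e=\partial_ib_j$ satisfies $2\alpha\,\partial_je=\alpha'e$ and $\varrho\,R_je=0$. If $w_i\ne w_j$, then $\varrho\ne0$ and $\alpha(0)\ne0$. Uniqueness for this linear equation in $z_j$ proves (B.11).

**Step 4: Flatness at the origin.** Call a function *flat* if it vanishes to infinite order at $0$. Put $\alpha_j=\tilde a_j-w_ja_j$ and $\beta_j=\tilde b_j-w_jb_j$. For $i\ne j$, (B.9) gives $\partial_i\beta_j=(w_i-w_j)\partial_ib_j$. By (B.11), $\beta_j$ therefore depends only on $z_j$ when $z_j$ lies in some interval $I_j$ around $0$.

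For $\psi(z_j)$ with $\psi'\in C_c^\infty(I_j)$, we have $(\hat L-w_jL)\psi=\alpha_j\psi''+\beta_j\psi'$. By Lemma 1 both models have the same invariant law $\pi$, so this function has $\pi$-mean zero. The marginal density $\pi_j$ thus satisfies

$$(\alpha_j\pi_j)'=\beta_j\pi_j\quad\text{on }I_j. \tag{B.13}$$

Since $\pi\in\mathcal U$, (B.12) shows that $\pi_j$ is continuous and that $\pi_j'$ jumps by $-r_j/a_j<0$ at $0$. As $\pi_j\ge0$, this forces $\pi_j(0)>0$.

Now $\beta_j-\alpha_j'=\alpha_j\pi_j'/\pi_j$ on both sides of $0$. If $\alpha_j$ vanished to a finite order $p$, then $(\beta_j-\alpha_j')/z_j^p$ would have two different finite one-sided limits. This is impossible for a smooth numerator. So $\alpha_j$ is flat, and then so is $\beta_j$.

Let $\Lambda_w$ be the sum of the terms of $L$ with $w_j=w$. On a small cube around $0$, these operators involve disjoint sets of coordinates by (B.11), so they commute. On that cube,

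$$L=\sum_w\Lambda_w,\qquad \hat L=\sum_ww\Lambda_w+Z,\qquad Z=\sum_j(\alpha_j\partial_j^2+\beta_j\partial_j),$$

and hence $\Gamma=[Z,L]$. The operator $Z$ maps smooth functions to flat ones, and $L$ preserves flatness. So $\Gamma F$ is flat for every smooth $F$.

For $f\in C_c^\infty(\mathbb R^n)$, (B.10) now gives $(L^pP_\Delta\Gamma f)(0)=0$ for all $p$. These are the derivatives at $t=\Delta$ of the analytic function $t\mapsto(P_t\Gamma f)(0)$. Therefore

$$(P_t\Gamma f)(0)=0\qquad\text{for all }t>0. \tag{B.14}$$

**Step 5: Each $\tilde a_j$ is constant.** Suppose that $\tilde a_j'(c)\ne0$ for some $c>0$; the case $c<0$ is symmetric. Let $Q=[-M,M]^n$, with $M^2/a_l>(c+1)^2/a_j$ for all $l$. Let $\psi(z_j)=e^{-1/(z_j-c)}$ for $z_j>c$, and $\psi=0$ otherwise. Choose $f\in C_c^\infty(\mathbb R^n)$ equal to $\psi$ near $Q$. On $Q$,

$$\Gamma f=-2a_j\tilde a_j'\,\psi'''+O(|\psi''|+|\psi'|+|\psi|).$$

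The first term dominates as $z_j\downarrow c$. After possibly changing the sign of $f$, there is thus $\delta\in(0,1)$ such that

$$\Gamma f=0\ \text{ on }Q\cap\{z_j\le c\},\qquad \Gamma f>0\ \text{ on }Q\cap\{c<z_j\le c+\delta\}.$$

Start the process at $0$ and let $t\downarrow0$. Consider paths with no reset that end in a small ball around $(c+\delta/2)e_j$, where $e_j$ is the $j$-th unit vector. By the Gaussian lower bound, they contribute at least

$$\exp\Big(-\frac{(c+\delta/2)^2+o(1)}{4a_jt}\Big)$$

to $(P_t\Gamma f)(0)$.

A negative contribution requires leaving $Q\cap\{z_j\le c+\delta\}$ by time $t$. Up to the exit, coordinate $l$ equals $\sqrt{2a_l}$ times a Brownian increment, taken since its last reset or since time $0$, plus $O(t)$. The Gaussian tail bound for the oscillation of Brownian motion bounds the exit probability by

$$\exp\Big(-\frac{(c+\delta)^2-o(1)}{4a_jt}\Big).$$

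Each moment of $\Gamma f(z_t)$ is bounded for $t\le1$. By Hölder's inequality, the negative contribution obeys the same bound. Thus $(P_t\Gamma f)(0)>0$ for small $t$, contradicting (B.14).

Hence $\tilde a_j\equiv w_ja_j$, and $h_j$ is affine.

**Step 6: The clocks agree.** Now (B.11) holds on all of $\mathbb R^n$, so the $\Lambda_w$ generate independent subsystems. We may take $I_j=\mathbb R$ in (B.13). Since $\alpha_j=0$ and $\pi$ has full support, $\beta_j=0$. Thus $\hat L=\sum_ww\Lambda_w$.

Let $P^w_t$ be the semigroup of $\Lambda_w$. This subsystem satisfies A1 and A3, and equivalence gives $P^w_{w\Delta}=P^w_\Delta$. By the injectivity in Lemma 1, $P^w_{|w-1|\Delta}=I$. The transition laws have full support at every positive time, so $w=1$. Therefore $\hat L=L$ and $\hat r_j=r_j$ for all $j$. ∎
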